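\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bbm,hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbbm 1}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cT}{\mathcal T}
\newcommand{\cZ}{\mathcal Z}
\DeclareMathOperator{\var}{var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Proper scoring rules under history-dependent censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We study rules that score one subject at a time, when censoring may
  depend on the history observed so far.  Forecasts range over a
  nonparametric class of mutually equivalent laws on an arbitrary
  filtration.  Suppose a rule is proper under one censoring mechanism
  that always leaves some chance of complete follow-up.  Then either it
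  is proper under every mechanism, or contaminating that one by a
  fraction $\varepsilon$ can make misreporting worth at least a
  constant times $\varepsilon^2$.  Under separability and local square
  integrability, the rules of the first kind are exactly the stochastic
  integrals of Bregman scores, and there is a non-negative strictly
  proper one if and only if all continuous martingales are constant.  A
  loss of the first kind that reveals a survival probability must
  reveal the law of the whole history up to the time when survival is
  decided.  For a lifetime with a Brownian marker, it follows that
  every non-negative, locally square integrable loss revealing the
  survival probability is of the second kind.
\end{abstract}

\section{Survival data with a history}
\label{sec:data}

A subject is followed over the period $[0,1]$.  Without censoring, the
information available at time $t$ would be a $\sigma$-field $\cF_t$.
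This may record a survival time $T$, other events, and the paths of any
covariates.  We fix a reference law $R$ on $\cF_1$, with expectation
$\E$, under which $(\cF_t)$ is complete and right-continuous and
$\cF_0$ is trivial.  Stopping times take values in $[0,1]$ unless
otherwise stated.  A property holds \emph{locally} if it holds along an
increasing sequence of stopping times that is almost surely eventually
equal to $1$.

Forecasts belong to a class $\cP$ of laws equivalent to $R$.  Write
$z_P=dP/dR$ and $Z^P_t=\E(z_P\mid\cF_t)$.  For $P,Q\in\cP$ and
$k\geq1$, the \emph{band} $\cB_k(P,Q)$ consists of all laws whose
density $z$ satisfies
\[
  k^{-1}\min(z_P,z_Q)\leq z\leq k\max(z_P,z_Q).
\]
We assume throughout that \emph{$\cP$ contains $R$ and all these
bands}.  Thus $\cP$ is convex, and is closed under reweighting by a
factor with bounded logarithm.  Examples are the class of all laws
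equivalent to $R$, the class with $\log z_P$ bounded, and the class for
which $z_P$ and $1/z_P$ have all moments under $R$.

We observe a censoring time $C$, and the history up to $C$.  The value
$C=1$ means complete follow-up.  The conditional distribution of $C$
given the complete history is a random probability $\pi$ on $[0,1]$.
We call $\pi$ a \emph{mechanism} if $\pi[0,t]$ is $\cF_t$-measurable
for each $t$.  This is the usual assumption of coarsening at random
\cite{gill}: dropout may depend on the past, but not on the future.
Put $G_t=\pi[t,1]$, and call $\pi$ \emph{positive} if $G_1>0$ almost
surely.

Independent censoring is the case of non-random $\pi$.  A stopping time
$\tau$ is identified with the mechanism $\delta_\tau$.  Every mechanism
is a mixture of these:
\begin{equation}
  \label{eq:mix}
  \pi=\int_0^1\delta_{\zeta_v}\,dv,\qquad
  \zeta_v:=\inf\{t:\pi[0,t]\geq v\}.
\end{equation}

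\section{Scoring rules}
\label{sec:rules}

A \emph{scoring rule} assigns to each $Q\in\cP$ an adapted c\`adl\`ag
process $S(Q)$, with $S_0(Q)=0$ and $\E_P\sup_t|S_t(Q)|<\infty$ for all
$P\in\cP$.  The penalty for quoting $Q$ is $S_C(Q)$.  Nothing is
assumed about the dependence on $Q$.  For a mechanism $\pi$ put
$S_\pi(Q)=\int S_t(Q)\,\pi(dt)$.  The entropy and discrepancy are
\[
  H_\pi(P):=\E_PS_\pi(P),\qquad d_\pi(P,Q):=\E_PS_\pi(Q)-H_\pi(P).
\]
The rule is \emph{proper under $\pi$} if $d_\pi\geq0$, and strictly so
if also $d_\pi(P,Q)>0$ for $Q\neq P$.  It is \emph{censoring-proof} if
it is proper under every mechanism.

For a lifetime without covariates, Dawid \cite{dawid26} showed that
Bregman scores of the hazard are proper under any independent
censoring.  The common alternative is to build a rule around a working
mechanism $\pi$, by inverse weighting \cite{graf}.  Since $\pi$ is
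seldom exactly right, one would like to correct such a rule so that a
small error in $\pi$ has no first-order effect, as is routinely done
for estimating equations \cite{robins,chern}.

To express this wish, let a fraction $\varepsilon$ of subjects be
censored at some stopping time $\tau$ instead:
$\pi_{\varepsilon,\tau}=(1-\varepsilon)\pi+\varepsilon\delta_\tau$.
Given a band $\cB$ and a set $\cT$ of at most two stopping times, the
greatest gain from misreporting is
\begin{equation}
  \label{eq:gain}
  g(\varepsilon):=\sup\{-d_{\pi_{\varepsilon,\tau}}(P,Q):
  P,Q\in\cB,\ \tau\in\cT\}\in[0,\infty].
\end{equation}
Call $S$ \emph{insensitive at $\pi$} if it is proper under $\pi$ and,
for every such $\cB$ and $\cT$,
\[
  \liminf_{\varepsilon\downarrow0}g(\varepsilon)/\varepsilon^2=0.
\]
The motivation is that, in a smooth problem, a shift of order
$\varepsilon$ in the best quote yields a gain of order
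$\varepsilon^2$.  The rule may be built from $\pi$, and from any fixed
working models, in any way.

We show that insensitivity at one positive mechanism already makes a
rule censoring-proof (\S\ref{sec:near}).  Under square integrability
conditions, we then find all censoring-proof rules
(\S\ref{sec:bregman}) and decide when a strictly proper one can be
bounded (\S\ref{sec:bounded}).  In \S\ref{sec:quote} we show that such
rules cannot assess a survival probability separately from the
covariate process.  The results are combined in \S\ref{sec:marker}.

\section{Nearly known censoring}
\label{sec:near}

\begin{theorem}
  \label{thm:main}
  For a scoring rule $S$ on $\cP$, the following are equivalent.
  \begin{enumerate}
  \item[(a)] $S$ is insensitive at some positive mechanism $\pi$.
  \item[(b)] $S$ is censoring-proof.
  \item[(c)] For all $P,Q\in\cP$, $S(Q)-S(P)$ is a $P$-submartingale.
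  \end{enumerate}
  In particular, if $S$ is proper under a positive $\pi$ but is not
  censoring-proof, there are $\cB$, $\cT$ and $c>0$ such that
  $g(\varepsilon)\geq c\varepsilon^2$ for all small $\varepsilon$.
\end{theorem}

Optional sampling and \eqref{eq:mix} show that (c) implies (b).  Under
(b) we have $g\equiv0$, so (a) holds.  For the rest of this section we
assume (a), and prove (c).

\subsection{The entropy}

Let $\cZ$ be the convex cone of positive multiples of the densities
$z_P$.  For $z\in\cZ$, let $S(z)$ be the score of the law with density
$z/\E z$.  For a mechanism $\alpha$ put
\[
  H_\alpha(z)=\E\{zS_\alpha(z)\},\qquad
  d_\alpha(z,z')=\E[z\{S_\alpha(z')-S_\alpha(z)\}].
\]

\begin{lemma}
  \label{lem:path}
  Let $z,z'\in\cZ$, and let $\sigma,\tau$ be stopping times.
  \begin{enumerate}
  \item[(i)] If $\E[(z'-z)\{S_\tau(Q)-S_\sigma(Q)\}]=0$ for every
    $Q\in\cP$, then $H_\tau(z')-H_\sigma(z')=H_\tau(z)-H_\sigma(z)$.
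  \item[(ii)] The map $W\mapsto H_\tau(zW)$ is $L^\infty$-continuous on
    the set of positive $W$ with bounded logarithm.
  \end{enumerate}
\end{lemma}

\begin{proof}
  (i) Put $z_i=z+(i/n)(z'-z)$, and
  \[
    a_\alpha=\sum_{i=1}^nd_\alpha(z_i,z_{i-1}),\qquad
    b_\alpha=\sum_{i=1}^nd_\alpha(z_{i-1},z_i).
  \]
  By telescoping,
  \begin{align}
    a_\alpha+b_\alpha&=c_\alpha/n,\qquad
    c_\alpha:=\E[(z'-z)\{S_\alpha(z)-S_\alpha(z')\}],\label{eq:ab}\\
    H_\alpha(z')-H_\alpha(z)&=\frac1n\sum_{i=1}^n
    \E\{(z'-z)S_\alpha(z_{i-1})\}-a_\alpha.\label{eq:riemann}
  \end{align}
  Propriety under $\pi$ gives $0\leq a_\pi,b_\pi\leq c_\pi/n$.  The
  normalised $z_i$ all lie in the band $\cB_1$ spanned by the two
  endpoints.  Use this band, and $\cT=\{\sigma,\tau\}$, in
  \eqref{eq:gain}.  With $w=\max(\E z,\E z')$, we have for
  $\alpha\in\cT$
  \[
    (1-\varepsilon)a_\pi+\varepsilon a_\alpha\geq-nwg(\varepsilon),
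  \]
  and likewise for $b$.  Hence
  \begin{equation}
    \label{eq:lower}
    \min(a_\alpha,b_\alpha)\geq-\frac{c_\pi}{n\varepsilon}
    -w\,n\varepsilon\,\frac{g(\varepsilon)}{\varepsilon^2}.
  \end{equation}
  Let $\varepsilon\to0$ along a sequence with
  $g(\varepsilon)/\varepsilon^2\to0$.  Choose $n$ so that
  $n\varepsilon\to\infty$, slowly enough that the right side of
  \eqref{eq:lower} tends to $0$.  By \eqref{eq:ab}, both $a_\sigma$ and
  $a_\tau$ then tend to $0$.  Now subtract \eqref{eq:riemann} for
  $\sigma$ from \eqref{eq:riemann} for $\tau$.  The sums cancel by
  hypothesis, and (i) follows.

  (ii) We may take $z=z_P$, and work on the open set where
  $\|\log W\|_\infty<\log k$.  There the normalised $zW$ lies in
  $\cB=\cB_{k^2}(P,P)$.  Use this band, and $\cT=\{\tau\}$, in
  \eqref{eq:gain}.  The function
  \[
    F_\alpha(W):=\inf_{Q\in\cB}\E\{zWS_\alpha(Q)\}
  \]
  is concave and upper semicontinuous on $L^\infty$.  On a Banach space
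  such a function is continuous on any open set where it is finite
  \cite[Ch.~I, Cor.~2.5]{ekeland}.  On our set
  $F_\pi(W)=H_\pi(zW)$, while
  $0\leq H_\alpha(zW)-F_\alpha(W)\leq kg(\varepsilon)$ for
  $\alpha=\pi_{\varepsilon,\tau}$.  Since
  $\varepsilon H_\tau=H_{\pi_{\varepsilon,\tau}}-(1-\varepsilon)H_\pi$,
  the map in (ii) is uniformly within $kg(\varepsilon)/\varepsilon$ of
  a continuous function.  This bound can be made arbitrarily small.
\end{proof}

For stopping times $\sigma\leq\tau$, define the conditional entropy
\[
  h_{\sigma,\tau}(P):=\E_P\{S_\tau(P)-S_\sigma(P)\mid\cF_\sigma\}.
\]
Say that $P$ and $Q$ \emph{agree on $(\sigma,\tau]$} if
$Z^P_\tau/Z^P_\sigma=Z^Q_\tau/Z^Q_\sigma$.  This means that they give
the same conditional probabilities, given $\cF_\sigma$, to events in
$\cF_\tau$.

\begin{lemma}
  \label{lem:local}
  If $P,Q\in\cP$ agree on $(\sigma,\tau]$, then
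  $h_{\sigma,\tau}(P)=h_{\sigma,\tau}(Q)$.
\end{lemma}

\begin{proof}
  For $A\in\cF_\sigma$, let $\tau_A$ be the stopping time equal to
  $\tau$ on $A$ and to $\sigma$ elsewhere.  Put
  \[
    \Gamma_A(z):=H_{\tau_A}(z)-H_\sigma(z)
    =\E[z\ind_A\{S_\tau(z)-S_\sigma(z)\}].
  \]
  This is additive in $A$ and positively homogeneous in $z$.  By
  Lemma~\ref{lem:path}(i), it depends on $z$ only through
  $\ind_A\E(z\mid\cF_\tau)$.  So, if $W$ takes finitely many positive
  values $w_j$, on sets $A_j\in\cF_\sigma$, then
  $\Gamma_A(z_PW)=\sum_jw_j\Gamma_{A\cap A_j}(z_P)$.  That is,
  \begin{equation}
    \label{eq:linear}
    \Gamma_A(z_PW)=\E_P\{W\ind_Ah_{\sigma,\tau}(P)\}.
  \end{equation}
  By Lemma~\ref{lem:path}(ii), this extends to every
  $\cF_\sigma$-measurable $W$ with bounded logarithm.

  Take any $A\in\cF_\sigma$ on which $\log(Z^Q_\sigma/Z^P_\sigma)$ is
  bounded.  Let $W=Z^Q_\sigma/Z^P_\sigma$ on $A$, and $W=1$ elsewhere.
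  Then $\E(z_PW\mid\cF_\tau)=Z^Q_\tau$ on $A$, so that
  \[
    \E_Q\{\ind_Ah_{\sigma,\tau}(Q)\}=\Gamma_A(z_Q)=\Gamma_A(z_PW)
    =\E_Q\{\ind_Ah_{\sigma,\tau}(P)\}.
  \]
  The result follows on varying $A$.
\end{proof}

\subsection{The submartingale property}

Fix $P,Q\in\cP$, and put
\[
  D=S(Q)-S(P),\qquad r=Z^P/Z^Q,\qquad
  \widetilde D_u=\int D_{u\wedge c}\,\pi(dc).
\]
The process $\widetilde D$ is adapted, c\`adl\`ag and dominated by
$\sup|D|$.  We first show that it is a $P$-submartingale.

Take $s<t$, and $A\in\cF_s$ on which $\log r_s$ is bounded.  Let $\tau$
equal $s$ off $A$, equal $t$ on $A\cap\{|\log r_t|\leq k\}$, and equal
$1$ on the rest of $A$.  Let $P'$ have density $z_Qr_\tau/r_s$.  This
is a probability, because $r$ is a $Q$-martingale.  On each of the
three sets its density is within a constant factor of $z_Q$ or of
$z_P$, so $P'\in\cP$.  Its density process is
$Z^Q_ur_{\tau\wedge u}/r_{s\wedge u}$.

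For any stopping time $\zeta$, the law $P'$ therefore agrees with $Q$
on $(0,s\wedge\zeta]$, with $P$ on $(s\wedge\zeta,\tau\wedge\zeta]$,
and with $Q$ on $(\tau\wedge\zeta,\zeta]$.  Split
$S_\zeta(Q)-S_\zeta(P')$ into its increments over these three
intervals.  By Lemma~\ref{lem:local}, the first and third have mean $0$
under $P'$.  By the same lemma, the second has conditional mean
$\E_P(D_{\tau\wedge\zeta}-D_{s\wedge\zeta}\mid\cF_{s\wedge\zeta})$.
This vanishes off $A\cap\{\zeta>s\}$, and on $\cF_{s\wedge\zeta}$ we
have $dP'/dP=1/r_{s\wedge\zeta}$.  Hence
\[
  d_\zeta(P',Q)=\E_P\{\ind_Ar_s^{-1}
  (D_{\tau\wedge\zeta}-D_{s\wedge\zeta})\}.
\]
Averaging by \eqref{eq:mix} gives
\[
  0\leq d_\pi(P',Q)
  =\E_P\{\ind_Ar_s^{-1}(\widetilde D_\tau-\widetilde D_s)\}.
\]
As $k\to\infty$, $\tau$ is eventually equal to $t$ on $A$.  Dominated
convergence, and the freedom to choose $A$, give
$\E_P(\widetilde D_t\mid\cF_s)\geq\widetilde D_s$.

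It remains to remove $\pi$.  Let $\pi^\circ$ be its restriction to
$[0,1)$, and put $\overline G_u=1-\pi^\circ[0,u]$, so that
$\overline G_u\geq G_1>0$.  Then
\[
  \widetilde D_u=\int_{[0,u]}D_c\,\pi^\circ(dc)+\overline G_uD_u.
\]
Solving for $D_u$ shows that $D$ is a semimartingale.  Integration by
parts gives $d(\overline GD)=\overline G_-\,dD-D\,d\pi^\circ$, and so
$d\widetilde D=\overline G_-\,dD$.  Thus $D$ is the integral of the
positive, predictable, locally bounded process $1/\overline G_-$
against a submartingale.  It is therefore a local submartingale under
$P$.  Since $\E_P\sup|D|<\infty$, it is a submartingale.  This
completes the proof of Theorem~\ref{thm:main}.\qed

\section{The general Bregman type rule}
\label{sec:bregman}

Call a process \emph{locally square integrable} if, locally, its
supremum in absolute value is in $L^2(R)$.  Call a rule $S$ locally
square integrable if every $S(Q)$ is.  Bounded jumps are sufficient.
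Here and in \S\ref{sec:bounded} we assume:
\begin{quote}
  (L)\quad $L^2(R)$ is separable, and each $Z^Q$, $Q\in\cP$, is locally
  square integrable.
\end{quote}

By a theorem of Davis and Varaiya \cite{davis} (see also
\cite[Theorem~1]{cohen}), separability gives square integrable
$R$-martingales $M^1,M^2,\ldots$, null at $0$ and with
$\langle M^i,M^j\rangle=0$ for $i\neq j$, such that every square
integrable martingale null at $0$ is an $L^2$-convergent sum
$\sum_i\int\eta^i\,dM^i$.  Let $K=\sum_ic_i\langle M^i\rangle$, with
constants $c_i>0$ for which $\E K_1<\infty$, and put
$\kappa_i=d\langle M^i\rangle/dK$.  Keeping $K$ fixed, replace $M^i$ by
$\int\kappa_i^{-1/2}\ind(\kappa_i>0)\,dM^i$.  We may thus assume
$\kappa_i\in\{0,1\}$.

An \emph{integrand} is a predictable $\ell^2$-valued process $\eta$,
with $\eta^i=0$ where $\kappa_i=0$, and with
$\int_0^1|\eta|^2\,dK<\infty$.  Every locally square integrable local
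martingale null at $0$ equals $\int\eta\cdot dM$ for some integrand
$\eta$.  The predictable bracket of two such integrals is
$\int\eta\cdot\eta'\,dK$.  Below, ``a.e.''\ refers to the finite measure
$R(d\omega)\,dK_t(\omega)$ on the predictable $\sigma$-field.

Each forecast $Q$ is described by the integrand $\theta^Q$ for which
\[
  dZ^Q=Z^Q_-\,\theta^Q\cdot dM.
\]
In applications $\theta^Q_t$ lists the hazards and drifts that $Q$
assigns at time $t$, given the past.  By Girsanov's theorem
\cite[III.3.11]{js}, for every integrand $\eta$,
\begin{equation}
  \label{eq:girsanov}
  \int\eta\cdot dM-\int\eta\cdot\theta^P\,dK
  \quad\text{is a local martingale under }P.
\end{equation}

A \emph{generator} is a function $\psi(t,\omega,x)\in[-\infty,\infty)$
that is concave in $x\in\ell^2$, and jointly measurable for the
predictable and Borel $\sigma$-fields.  We suppress $(t,\omega)$.

\begin{theorem}
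  \label{thm:rep}
  Assume (L).  A locally square integrable scoring rule is
  censoring-proof if and only if it has the form
  \begin{equation}
    \label{eq:rep}
    S_t(Q)=U_t+\int_0^t\{\psi(\theta^Q)-\eta^Q\cdot\theta^Q\}\,dK
    +\int_0^t\eta^Q\cdot dM.
  \end{equation}
  Here $U$ does not depend on $Q$, $\psi$ is a generator, the first
  integral converges absolutely, and $\eta^Q$ is an integrand that is
  a.e.\ a supergradient of $\psi$ at $\theta^Q$.  For every mechanism
  $\pi$ we then have
  \begin{equation}
    \label{eq:disc}
    d_\pi(P,Q)=\E_P\int_0^1G\,\rho\,dK,\qquad
    \rho:=\psi(\theta^Q)+\eta^Q\cdot(\theta^P-\theta^Q)-\psi(\theta^P).
  \end{equation}
  We can arrange that $U=S(R)$, $\eta^R=0$ and $\psi\leq\psi(0)=0$.
\end{theorem}

\begin{proof}
  Given \eqref{eq:rep}, we have $\rho\geq0$, and by \eqref{eq:girsanov}
  the process $S(Q)-S(P)-\int\rho\,dK$ is a local martingale under $P$.
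  Localisation, with dominated and monotone convergence, gives
  $d_\tau(P,Q)=\E_P\int_0^\tau\rho\,dK$.  Averaging by \eqref{eq:mix}
  yields \eqref{eq:disc}, and hence propriety.

  Conversely, let $S$ be censoring-proof.  Subtracting $S(R)$, assume
  $S(R)=0$.  By Theorem~\ref{thm:main}(c), $S(Q)$ is an
  $R$-submartingale.  Its compensator $B^Q$, being predictable and
  c\`adl\`ag, is locally bounded.  Hence
  $S(Q)=B^Q+\int\eta^Q\cdot dM$ for some integrand $\eta^Q$.  By
  \eqref{eq:girsanov}, the $P$-compensator of $S(Q)-S(P)$ is
  \[
    B^Q-B^P+\int(\eta^Q-\eta^P)\cdot\theta^P\,dK,
  \]
  and by Theorem~\ref{thm:main}(c) this is increasing.  The case $Q=R$
  gives $0\leq dB^P\leq-\eta^P\cdot\theta^P\,dK$.  So $dB^P=\beta^P\,dK$
  for some predictable $\beta^P\geq0$.  The general case now says that,
  for each pair $P,Q$,
  \begin{equation}
    \label{eq:pair}
    \beta^Q+\eta^Q\cdot\theta^P\geq\beta^P+\eta^P\cdot\theta^P
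    \quad\text{a.e.}
  \end{equation}

  The null set depends on the pair, so we pass to a countable family.
  For each $O$ in a countable base of $\R\times\ell^2$, consider the
  predictable sets $\{(\beta^Q,\eta^Q)\in O\}$, $Q\in\cP$.  Choose
  countably many of them whose union has maximal measure.  That union
  contains each of the others, up to a null set.  List all the
  forecasts so chosen, together with $R$, as $Q_1,Q_2,\ldots$.  Then,
  for every $Q\in\cP$, the point $(\beta^Q,\eta^Q)$ lies a.e.\ in the
  closure of $\{(\beta^{Q_n},\eta^{Q_n}):n\geq1\}$.  Define
  \[
    \psi(x):=\inf_n\,(\beta^{Q_n}+\eta^{Q_n}\cdot x).
  \]
  This is a generator, with $\psi\leq\psi(0)=0$.  By the closure
  property, a.e.\ we have $\psi(x)\leq\beta^Q+\eta^Q\cdot x$ for all $x$
  at once.  By \eqref{eq:pair}, applied with true law $Q$ and each
  quote $Q_n$, equality holds a.e.\ at $x=\theta^Q$.  So $\eta^Q$ is a
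  supergradient there, and
  $\beta^Q=\psi(\theta^Q)-\eta^Q\cdot\theta^Q$.
\end{proof}

Apart from the choice of supergradient, $Q$ enters \eqref{eq:rep} only
through the instantaneous forecasts that it makes along the observed
history.  This is a form of the prequential principle \cite{dawid84},
obtained here as a consequence of propriety.

\section{What must be quoted}
\label{sec:quote}

Often we want only the mean of a bounded variable $Y$, such as
$\ind(T>1)$, and would prefer not to model the covariates.  So let the
forecaster choose an act $a$ from an arbitrary set, and incur a
\emph{loss} $L_C(a)$.  Each $L(a)$ is a process with the properties
required of $S(Q)$ in \S\ref{sec:rules}.

Fix a positive mechanism $\pi$.  An act is \emph{Bayes} for $P$ if it
minimises $\E_PL_\pi(a)$.  Say that $L$ \emph{reveals} the mean of $Y$
if every $P\in\cP$ has a Bayes act, and any two laws in $\cP$ with a
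common Bayes act give $Y$ the same mean.  Any selection $a_Q$ of Bayes
acts gives an \emph{associated rule} $S(Q)=L(a_Q)$, which is proper
under $\pi$.

Let $\Omega_t=\{\var(Y\mid\cF_t)>0\}$ be the event that $Y$ is still
undecided at time $t$.  Up to null sets it is the same for all laws in
$\cP$, since its complement is the largest $A\in\cF_t$ for which
$Y\ind_A$ is $\cF_t$-measurable.

\begin{theorem}
  \label{thm:quote}
  Suppose that $L$ reveals the mean of a bounded variable $Y$ under a
  positive mechanism $\pi$, and that an associated rule is insensitive
  at $\pi$.  If $P,P'\in\cP$ have a common Bayes act, then
  \[
    P(A)=P'(A)\quad\text{for all $t$ and all $A\in\cF_t$ with }
    A\subseteq\Omega_t.
  \]
\end{theorem}

\begin{proof}
  For laws $Q_+,Q_-$ with midpoint $Q$, and a mechanism $\alpha$, put
  \[
    J_\alpha(Q_\pm):=2H_\alpha(Q)-H_\alpha(Q_+)-H_\alpha(Q_-)
    =d_\alpha(Q_+,Q)+d_\alpha(Q_-,Q).
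  \]
  Let $\bar P=(P+P')/2$ and $P_\pm=\bar P\pm(P-P')/4$.  The common
  Bayes act is Bayes for all mixtures of $P$ and $P'$, so
  $J_\pi(P_\pm)=0$.

  Fix $t$.  On $\cF_t$ we have $dP_\pm/d\bar P=1\pm W$, where
  $|W|\leq\frac12$.  Define new laws by
  \[
    \frac{dQ}{d\bar P}=1+cW\{Y-\E_{\bar P}(Y\mid\cF_t)\},\qquad
    \frac{dQ_\pm}{dQ}=1\pm W.
  \]
  For all small $|c|$ these belong to $\cP$.  On $\cF_t$ we have
  $Q=\bar P$ and $Q_\pm=P_\pm$.  For any stopping time $\zeta$, the
  laws $Q_\pm$ agree with $Q$ on $(\zeta\wedge t,\zeta]$.  So
  Lemma~\ref{lem:local} gives
  \begin{align*}
    H_\zeta(Q_\pm)&=H_{\zeta\wedge t}(P_\pm)
    +\E_Q\{(1\pm W)\,h_{\zeta\wedge t,\zeta}(Q)\},\\
    H_\zeta(Q)&=H_{\zeta\wedge t}(\bar P)
    +\E_Q\,h_{\zeta\wedge t,\zeta}(Q).
  \end{align*}
  Hence $J_\zeta(Q_\pm)=J_{\zeta\wedge t}(P_\pm)\leq J_\zeta(P_\pm)$,
  the inequality following from Theorem~\ref{thm:main}(c).  Averaging
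  gives $J_\pi(Q_\pm)\leq0$, so $d_\pi(Q_+,Q)=d_\pi(Q_-,Q)=0$.

  Thus $a_Q$ is Bayes for both $Q_+$ and $Q_-$, which must therefore
  give $Y$ the same mean.  That is,
  \[
    0=\E_Q(WY)=\E_{\bar P}(WY)
    +c\,\E_{\bar P}\{W^2\var_{\bar P}(Y\mid\cF_t)\}.
  \]
  As this holds for all small $|c|$, we have $W=0$ on $\Omega_t$.
\end{proof}

The theorem does not use (L).  It covers every covariate recorded in
$(\cF_t)$, including those that have no bearing on survival under
either $P$ or $P'$.

\section{Bounded rules}
\label{sec:bounded}

Call $S$ \emph{bounded below} if there is $\xi\in L^1(R)$ with
$S_1(Q)\geq-\xi$ for all $Q\in\cP$.  Every non-negative rule qualifies.

\begin{theorem}
  \label{thm:bounded}
  Under (L), the following are equivalent.
  \begin{enumerate}
  \item[(i)] Every continuous $R$-martingale is constant.
  \item[(ii)] Some censoring-proof rule with values in $[0,2]$ is
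    strictly proper under every positive mechanism.
  \item[(iii)] Some locally square integrable censoring-proof rule is
    bounded below, and is strictly proper under at least one mechanism.
  \end{enumerate}
\end{theorem}

Clearly (ii) implies (iii).  We prove the other two implications in
turn.

\subsection{Continuous information}

Let $V$ be a continuous $R$-martingale, null at $0$, with $V$ and
$\langle V\rangle$ bounded.  Let $P^V\in\cP$ have density
$\exp(V_1-\frac12\langle V\rangle_1)$.  If (i) fails, stopping produces
such a $V$ with $P^V\neq R$.  So the next lemma shows that (iii)
implies (i).

\begin{lemma}
  \label{lem:blind}
  Assume (L).  If $S$ is locally square integrable, censoring-proof and
  bounded below, then $d_\pi(P^V,R)=0$ for every mechanism $\pi$.
\end{lemma}

\begin{proof}
  Use the normalisation of Theorem~\ref{thm:rep}, and put $f=-\psi$.
  Then $f$ is convex, $f\geq f(0)=0$, and
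  \begin{equation}
    \label{eq:dR}
    d_\pi(P,R)=\E_P\int_0^1Gf(\theta^P)\,dK.
  \end{equation}
  Write $V=\int v\cdot dM$, so that $\theta^{P^V}=v$.  It is enough to
  show that $f(v)=0$ a.e.  We use many laws, each with a large drift,
  whose average is close to $R$.

  Fix $n\geq1$.  For $m\geq1$ put $t_j=j/m$,
  $\Delta_j=V_{t_j}-V_{t_{j-1}}$, and
  \[
    u_j=\exp(-\tfrac12n^2\langle V\rangle_{t_j})
    \prod_{i\leq j}\cosh(n\Delta_i).
  \]
  Let $\nu$ be the first $j$ with $u_j>2$, or $m$ if there is none.
  Then $u_\nu\leq2\cosh(2n\|V\|_\infty)$.  Now
  $\log\cosh x=x^2/2+O(x^4)$, and the sums $\sum_{i\leq j}\Delta_i^2$
  approximate $\langle V\rangle_{t_j}$ uniformly in probability.  Hence
  $\max_j|u_j-1|\to0$ in probability as $m\to\infty$.  We restrict $m$
  to a subsequence along which this convergence is almost sure.

  For $s\in\{-1,1\}^m$, let $P_s$ have $\theta^{P_s}=ns_jv$ on
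  $(t_{j-1},t_j]$ for $j\leq\nu$, and $\theta^{P_s}=0$ afterwards.  Its
  log density is bounded, so $P_s\in\cP$.  The average of these $2^m$
  densities is $u_\nu$.  Write $d_1$ for the discrepancy with no
  censoring.  The lower bound on $S$ and dominated convergence give
  \begin{equation}
    \label{eq:upper}
    2^{-m}\sum_sd_1(P_s,R)\leq\E[u_\nu\{S_1(R)+\xi\}]
    \longrightarrow c:=\E\{S_1(R)+\xi\}.
  \end{equation}

  On the other hand, by \eqref{eq:dR},
  $d_1(P_s,R)=\E\int Z^{P_s}f(\theta^{P_s})\,dK$.  Average the integrand
  over $s$ at a time $t\in(t_{j-1},t_j]$, keeping only the terms with
  $s_j=1$.  This leaves
  \[
    \tfrac12\ind(j\leq\nu)\,u_{j-1}
    \exp\bigl\{n(V_t-V_{t_{j-1}})
    -\tfrac12n^2(\langle V\rangle_t-\langle V\rangle_{t_{j-1}})\bigr\}
    f(nv_t),
  \]
  which tends to $\frac12f(nv_t)$.  Fatou's lemma and \eqref{eq:upper}
  give $\E\int f(nv)\,dK\leq2c$.  By convexity $f(nv)\geq nf(v)$, and
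  $c$ does not depend on $n$.  Hence $\E\int f(v)\,dK=0$.
\end{proof}

\subsection{Information arriving by jumps}

Assume (i).  Choose stopping times $\sigma_1,\sigma_2,\ldots$, with
values in $(0,1]\cup\{\infty\}$, that exhaust the jumps of all the
$M^i$.  Any integral $\int\eta\cdot dM$ can jump only at these times.
For each $j$, choose countably many events $A\in\cF_{\sigma_j}$ whose
indicators span a dense subspace of $L^2(\cF_{\sigma_j})$.  List all
the resulting processes $\ind_A\ind(\sigma_j\leq t)$ as
$N^1,N^2,\ldots$.

Let $\Lambda^k$ be the $R$-compensator of $N^k$.  Since $Q$ is
equivalent to $R$, the $Q$-compensator is $\int\lambda^k_Q\,d\Lambda^k$
for some predictable $\lambda^k_Q\geq0$.  We apply to each $N^k$ a
weighted version of the rule of \cite{dawid26}, with concave function
$\lambda/(1+\lambda)$:
\[
  S_t(Q)=\sum_{k\geq1}2^{-k}\int_0^te^{-\Lambda^k}\,
  \frac{(\lambda^k_Q)^2\,d\Lambda^k+dN^k}{(1+\lambda^k_Q)^2}.
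\]
Since $\int e^{-\Lambda^k}d\Lambda^k\leq1$ and $N^k\leq1$, this lies in
$[0,2]$.  Replacing $N^k$ by its $P$-compensator gives
\[
  d_\pi(P,Q)=\sum_{k\geq1}2^{-k}\,\E_P\int_0^1Ge^{-\Lambda^k}
  \frac{(\lambda^k_P-\lambda^k_Q)^2}
  {(1+\lambda^k_P)(1+\lambda^k_Q)^2}\,d\Lambda^k\geq0.
\]
So $S$ is censoring-proof.

Suppose that $\pi$ is positive and $d_\pi(P,Q)=0$.  Then each $N^k$ has
the same compensator under $P$ and $Q$.  By \eqref{eq:girsanov},
$\langle N^k-\Lambda^k,I\rangle=0$, where
$I=\int(\theta^P-\theta^Q)\cdot dM$.  Let $I'$ be $I$ stopped so as to
be square integrable.  The jumps of $\Lambda^k$ are at most $1$, so
$[\Lambda^k,I']=\int\Delta\Lambda^k\,dI'$ is a martingale.  Therefore
$\E[N^k,I']_1=0$.  With the convention $\Delta I'_\infty=0$, this says
that $\E(\ind_A\,\Delta I'_{\sigma_j})=0$ for all the chosen $j$ and
$A$.  Hence $\Delta I'_{\sigma_j}=0$ for every $j$.

Thus $I$ is a continuous local martingale, and by (i) it vanishes.  So
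$Z^P$ and $Z^Q$ are the stochastic exponential of the same process, and
$P=Q$.  This proves (ii), and with it
Theorem~\ref{thm:bounded}.\qed

\section{Examples}
\label{sec:ex}

From now on $T>0$ is a survival time, recorded as $\infty$ if there is
no failure by time $1$.  It is a stopping time, with counting process
$N_t=\ind(T\leq t)$.  When $C=c$ we write $m=\min(c,T)$ and
$\delta=\ind(T\leq c)$.

\subsection{Hazard type rule}

Let $N$ generate the filtration, with unit hazard under $R$.  Then
$K_t=t\wedge T$, $M=N-K$ and $\theta^Q=\lambda_Q-1$, where $\lambda_Q$
is the hazard under $Q$.  Take $U=0$, and let $\psi$ be a function of
the hazard alone.  Formula \eqref{eq:rep} becomes
\[
  S_c(Q)=\int_0^m\{\psi(\lambda_Q)-\lambda_Q\psi'(\lambda_Q)\}\,du
  +\psi'\{\lambda_Q(m)\}\,\delta,
\]
which is the rule of \cite{dawid26}.

\subsection{Inverse-weighted Brier rule}
\label{sec:ipcw}

In any filtration, suppose that $G_1\geq\gamma$ for a constant
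$\gamma>0$.  Put $Y=\ind(T>1)$, $p=P(T>1)$ and $q=Q(T>1)$.  The rule of
\cite{graf}, with history-dependent weights, is
\[
  S_c(Q)=\ind(c\geq T\wedge1)\,(Y-q)^2/G_{T\wedge1}.
\]
It is bounded and non-negative.  We have $d_\pi(P,Q)=(p-q)^2$, and
$|d_\tau(P,Q)|\leq2|p-q|/\gamma$ for every $\tau$.  Hence, whatever the
band and the stopping times,
\[
  g(\varepsilon)\leq\sup_{x\geq0}
  \Bigl\{\frac{2\varepsilon x}{\gamma}-(1-\varepsilon)x^2\Bigr\}
  =\frac{\varepsilon^2}{\gamma^2(1-\varepsilon)}.
\]

\section{Application to a diffusing marker}
\label{sec:marker}

Under $R$, let $T$ have unit hazard, and let a marker $X$ be an
independent Brownian motion, stopped at $T$.  Let $N$ and $X$ generate
the filtration.  Take for $\cP$ the laws for which $z_P$ and $1/z_P$
have all moments.  Condition (L) holds, and we may take $K_t=t\wedge T$
and $M=(N-K,X)$.  Then $\theta^Q=(\lambda_Q-1,\mu_Q)$, where
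$\lambda_Q$ is the hazard and $\mu_Q$ the drift of the marker.  Both
may depend on the past, and $\cP$ includes every law for which
$\log\lambda_Q$ and $\mu_Q$ are bounded.

By Theorems~\ref{thm:main} and~\ref{thm:rep}, a locally square
integrable rule is insensitive at a positive mechanism exactly when it
has the form
\[
  S_c(Q)=U_c+\int_0^m(\psi-\lambda_Q\psi_\lambda-\mu_Q\psi_\mu)\,du
  +\psi_\lambda\big|_{u=m}\,\delta+\int_0^m\psi_\mu\,dX.
\]
Here $\psi$ is predictable and concave in $(\lambda,\mu)$, and it and
its supergradient $(\psi_\lambda,\psi_\mu)$ are evaluated at
$(\lambda_Q,\mu_Q)$.  The choice
$\psi=\lambda-\lambda\log\lambda-\mu^2/2$ gives the log score of the
joint model.  This is censoring-proof, and strictly proper under every
positive mechanism.

\begin{corollary}
  \label{cor:marker}
  In this model, let a loss $L$ reveal $P(T>1)$ under a positive
  mechanism $\pi$, and let $S$ be an associated rule.
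  \begin{enumerate}
  \item[(i)] If $S$ is insensitive at $\pi$, then a Bayes act
    determines the whole law $P$, including the drift of the marker.
  \item[(ii)] If $L$ is non-negative and locally square integrable,
    then there are $\cB$, $\cT$ and $c>0$ such that
    $g(\varepsilon)\geq c\varepsilon^2$ for all small $\varepsilon$.
  \end{enumerate}
\end{corollary}

\begin{proof}
  (i) For $t<1$ we have $\Omega_t=\{T>t\}$.  By
  Theorem~\ref{thm:quote} and right-continuity, two laws with a common
  Bayes act have the same density process on $[0,T\wedge1)$.  On that
  interval
  \[
    \log Z^P_t=\int_0^t\mu_P\,dX
    -\int_0^t(\tfrac12\mu_P^2+\lambda_P-1)\,du.
  \]
  The martingale parts identify the drifts, and the remaining terms
  then identify the hazards.  So the two laws coincide.

  (ii) Otherwise $S$ is insensitive at $\pi$, and so is
  censoring-proof.  Let $V$ be $X$ stopped when it first reaches
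  $\pm1$.  By Lemma~\ref{lem:blind}, $d_\pi(P^V,R)=0$.  So $a_R$ is
  Bayes for the two distinct laws $R$ and $P^V$, contradicting (i).
\end{proof}

By (i), even the collection of all survival curves
$u\mapsto P(T>u\mid\cF_t)$, updated at every $t$, cannot be the unique
Bayes act of a loss whose associated rule is insensitive.  Indeed all
laws with $\lambda_P\equiv1$ share those curves.  By (ii) and
\S\ref{sec:ipcw}, when $G_1$ is bounded away from $0$ the
inverse-weighted Brier rule has the least possible order of sensitivity
among non-negative, locally square integrable losses that reveal
$P(T>1)$.  This also shows that the exponent $2$ in
Theorem~\ref{thm:main} is sharp.

If the marker is instead a Poisson process under $R$, every continuous
martingale is constant.  Theorem~\ref{thm:bounded} then supplies a
bounded, strictly proper, censoring-proof rule.

\section*{Comment}

The starting point is Dawid's note \cite{dawid26}, whose rule was
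announced in \cite[\S3.5]{dm14}.  It is well known that sums of
one-step proper scores are proper \cite[\S4]{dm15}, and there are
related constructions for point processes \cite{brehmer}.  The ``if''
part of Theorem~\ref{thm:rep} is the same idea in continuous time.
Rules that use the censoring distribution, and their failure when it is
wrong or must be learned, are studied in
\cite{graf,rindt,han,jonkers}.  Those papers treat particular
constructions, whereas the necessity results above cover all rules in
the stated classes.

The closest mathematical precedent is in the theory of dynamic risk
measures.  Lemma~\ref{lem:local} makes the negative entropy behave like
a penalty function with the cocycle property \cite{bion}.  Delbaen,
Peng and Rosazza Gianin \cite[Theorem~5]{dpr} represent such penalties,
in a Brownian filtration, as expected integrals of a convex function of
the drift.  Their formula is the counterpart of \eqref{eq:dR}.  They
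assume time consistency, while here its analogue is derived from
approximate propriety.  Cohen \cite{cohen} used the Davis--Varaiya
martingales to treat nonlinear expectations in general filtrations.

Recovering an entropy by integrating scores along a segment goes back
to Savage \cite{savage}, and arguments from the convexity of the set of
laws sharing a Bayes act go back to Osband \cite{osband}.  The random
signs in Lemma~\ref{lem:blind} are a standard device in nonparametric
testing \cite{ingster}.  Theorem~\ref{thm:quote} is similar in spirit
to the observation that the Bellman error cannot be learned from data
\cite[\S11.6]{sutton}, which concerns one particular objective.

Our results are for mutually equivalent laws, and for one loss applied
to one subject at a time.  They do not cover losses that combine
several subjects known to be independent and identically distributed,
nor do they exclude reports that are meant to change with the censoring
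mechanism.  They are also consistent with the theory of doubly robust
estimation \cite{robins,chern}, where a separately fitted outcome model
is supplied to the criterion.  The insensitivity obtained there holds
when that model is correct, whereas a scoring rule has to serve for
every $P$ at once.

\end{document}
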